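\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\size}{\mathsf{size}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{On the OBDD Size of Structured CNFs: Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give short proofs of the two main results of Bova and Slivovsky on
compiling CNF formulas into OBDDs. First, we compile every \emph{variable
convex} CNF, in polynomial time, into an OBDD with at most one decision node
per literal occurrence. Second, we prove that there are infinitely many
\emph{read $3$ times monotone $2$-CNFs} $F$ of OBDD size at least
$2^{\size(F)/640}$. The second proof is self-contained and uses no theorem on
expander graphs or width parameters. The graph of $F$ is the union of
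\emph{two induced cycles}, glued along a permutation that exists by a single
union bound.
\end{abstract}

\section{Introduction}

\noindent\textit{Motivation.}
How large must an ordered binary decision diagram (OBDD) be if it computes a
formula in conjunctive normal form (CNF) of simple structure? Bova and
Slivovsky~\cite{BS14} gave two answers. Variable convex CNFs, whose clauses
occupy intervals in some ordering of the variables, can be compiled in
polynomial time. In contrast, their main theorem states that OBDD size
$2^{\Omega(\size(F))}$ can be necessary even if all clauses of $F$ consist of
two positive literals and no variable occurs more than three times.

The proofs of this lower bound that we know of all start from a highly
connected graph of degree~$3$, whose existence they import.
\begin{itemize}
\item The original proof quotes the existence of degree $3$ expanders,
extracts an almost induced matching across a cut by a greedy deletion
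procedure, and counts subfunctions~\cite[Section~4]{BS14}. The extension to
DNNFs by Bova, Capelli, Mengel, and Slivovsky uses the same
expanders~\cite{BCMS14}.
\item Razgon~\cite{R14,R21} and Amarilli, Capelli, Monet, and
Senellart~\cite{ACMS18} prove general lower bounds in terms of matching widths
and pathwidth. To deduce the theorem from them, one still needs degree $3$
graphs of linear width.
\end{itemize}
Lower bounds are also known for random monotone $2$-CNFs~\cite{CLL26,LPR03},
in models that do not limit the number of occurrences of a variable.

\medskip\noindent\textit{Contribution.}
We reprove both results of~\cite{BS14}. The upper bound comes out in a sharper
form, with linear size in place of $O(|\var(F)|\cdot\size(F))$.

\medskip\noindent\textbf{Result 1.}
Every variable convex CNF $F$ has an OBDD of size at most $\size(F)+2$,
computable in polynomial time (Theorem~\ref{th:convex}).

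\medskip
The diagram checks the clauses one after the other and skips the tests whose
outcome it already knows, an idea familiar from Knuth--Morris--Pratt string
matching~\cite{KMP77}. Convexity plays the same role as
in~\cite[Lemma~1]{BS14}: an unsatisfied clause reveals the values of the most
recent variables. We do not need to count subterms.

\medskip\noindent\textbf{Result 2.}
For every $k\geq1$ there is a read $3$ times monotone $2$-CNF of size $640k$
whose OBDD size is at least $2^k$ (Theorem~\ref{th:main}).

\medskip
This is the full statement of~\cite[Theorem~7]{BS14}, with a numerical
constant. Our graph is the union of two \emph{induced} cycles that visit the
same $n$ edges in different orders. This choice removes two of the three steps
of the original proof.
\begin{itemize}
\item No expander theorem is needed. It suffices that every bisection of the
$n$ common positions cuts one of the cycles often. A cycle has few small cuts,
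so this follows from a count of a few lines involving sets of one size only
(Lemma~\ref{lemma:perm}).
\item No greedy extraction is needed. The crossing edges that we find lie on
separated stretches of one induced cycle, so they already form an induced
matching.
\end{itemize}

The contribution lies in this construction; the two lemmas that it connects
are of known kinds. Lemma~\ref{lemma:matching} is the dual of Bryant's example
of a bad variable ordering~\cite{B86}, and an easier case of the argument
for~\cite[Theorem~6]{BS14}. Lemma~\ref{lemma:perm} is a union bound over a
random permutation in the tradition of Pinsker~\cite{P73}. Up to constants, it
is a weak form of the fact that two random Hamiltonian cycles, or paths, form
an expander; see Kim and Wormald~\cite{KW01} and Enright, Meeks, Pettersson,
and Sylvester~\cite[Section~4]{EMPS21}. Taking one crossing edge from each of
several nonadjacent paths is also familiar from grid-like graphs, as
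in~\cite[Lemma~3]{R21}. None of these results is assumed below.

\medskip\noindent\textit{Organization.}
Section~\ref{sect:prel} fixes notation. Section~\ref{sect:positive} proves
Result~1 and Section~\ref{sect:negative} proves Result~2; the two are
independent. Section~\ref{sect:conclusion} comments on the scope of the
arguments.

\section{Preliminaries}\label{sect:prel}

A \emph{clause} is a finite set of literals on distinct variables, and a
\emph{CNF} $F$ is a finite set of clauses. We write $\var(c)$ and $\var(F)$
for the variables of a clause $c$ and of $F$, and put
$\size(F)=\sum_{c\in F}|c|$. The CNF $F$ is \emph{read $3$ times} if each
variable occurs in at most three clauses. It is \emph{variable convex} if some
total order of $\var(F)$ makes $\var(c)$ an interval for every $c\in F$.

The \emph{graph CNF} of a graph $G$ without isolated vertices is the monotone
$2$-CNF $\bigwedge_{ab\in E(G)}(a\vee b)$. A cycle or a matching in $G$ is
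\emph{induced} if $G$ has no further edges among its vertices.

A \emph{binary decision diagram (BDD)} is a directed acyclic multigraph with
one source and at most two sinks, which carry distinct labels from $\{0,1\}$.
Every other node \emph{tests} a variable and has two outgoing edges, labelled
$0$ and $1$. The \emph{computation} on an assignment starts at the source,
always takes the edge labelled by the value of the tested variable, and
outputs the label of the sink it reaches. For a total order $\sigma$ of the
variables, a BDD is a \emph{$\sigma$-OBDD} if the tested variables increase
strictly along every path. The \emph{size} of a BDD counts all its nodes. The
\emph{OBDD size} of $F$ is the least size of a $\sigma$-OBDD computing $F$,
over all $\sigma$. A \emph{prefix} of $\sigma$ is an initial segment, viewed
as a set.

We use two standard estimates, for $1\leq k\leq n$ and $n$ even:
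\begin{equation}\label{eq:binom}
\sum_{j\leq k}\binom nj\leq\Bigl(\frac{en}{k}\Bigr)^k
\qquad\text{and}\qquad
\binom{n}{n/2}\geq2^{n/2}.
\end{equation}
The first holds because
$(k/n)^k\sum_{j\leq k}\binom nj\leq(1+k/n)^n\leq e^k$. For the second, choose
one element from each of $n/2$ disjoint pairs.

\section{Linear Size Compilability}\label{sect:positive}

In this section, we turn the clause-by-clause evaluation of a variable convex
CNF into an OBDD without adding nodes. The running time, but not the size
bound, relies on a result of Booth and Lueker~\cite{BL76}, also used
in~\cite{BS14}: given a family of subsets of a finite set, one can find in
linear time an order in which they are all intervals, if there is one.

\begin{theorem}\label{th:convex}
Every variable convex CNF $F$ has an OBDD of size at most $\size(F)+2$, and
such an OBDD can be computed in polynomial time.
\end{theorem}

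\begin{proof}
If $F$ is empty or contains the empty clause, one sink suffices. Otherwise,
find an order $x_1<\dots<x_n$ witnessing convexity, and list the clauses as
$c_1,\dots,c_m$ so that $\var(c_j)=\{x_{l_j},\dots,x_{r_j}\}$ and
$l_1\leq\dots\leq l_m$.

Let $B$ be the following BDD. For $1\leq j\leq m$ and $l_j\leq i\leq r_j$, it
has a node $(j,i)$ testing $x_i$; the source is $(1,l_1)$. The edge from
$(j,i)$ that satisfies the literal of $c_j$ on $x_i$ leads to $(j+1,l_{j+1})$,
or to the $1$-sink if $j=m$. The other edge leads to $(j,i+1)$, or to the
$0$-sink if $i=r_j$. Then $B$ computes $F$ and has $\size(F)+2$ nodes.

Consider an edge $g$ leaving $(j,i)$. A computation that uses $g$ has
falsified the literals of $c_j$ on $x_{l_j},\dots,x_{i-1}$, so $g$ determines
the values of $x_{l_j},\dots,x_i$. No later node tests a variable of index
below $l_j$. Hence all computations that use $g$ continue along the same path
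until they first reach a sink or a node testing a variable of index above $i$.
Call this node $t(g)$. It is found in polynomial time by following the known
values in~$B$.

Redirect every edge $g$ to $t(g)$, simultaneously, and discard the nodes that
can no longer be reached from the source. Indices now increase along every
path, so the result is an OBDD. On each assignment, the new computation is a
subsequence of the old one and ends in the same sink.
\end{proof}

The size bound is attained by any CNF that consists of one nonempty clause.

\section{Polynomial Size Incompilability}\label{sect:negative}

In this section, we recall why an induced matching across a prefix forces a
large OBDD (Section~\ref{sect:matching}), and then build a graph of maximum
degree $3$ that has a large such matching for every order
(Section~\ref{sect:cycles}).

\subsection{Induced Matchings}\label{sect:matching}

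\begin{lemma}\label{lemma:matching}
Let $F$ be the graph CNF of $G$, let $\sigma$ be an order of $\var(F)$, and
let $P$ be a prefix of $\sigma$. If $G$ has an induced matching
$a_1b_1,\dots,a_kb_k$ with $a_j\in P$ and $b_j\notin P$ for all $j$, then
every $\sigma$-OBDD for $F$ has at least $2^k$ nodes.
\end{lemma}

\begin{proof}
Set all variables outside the matching to $1$. Since the matching is induced,
$F$ becomes $\bigwedge_j(a_j\vee b_j)$. For each of the $2^k$ assignments to
$a_1,\dots,a_k$, follow the computation to the first node, possibly a sink,
that does not test a variable in $P$. From that node on, the output depends
only on $b_1,\dots,b_k$. Two assignments that differ on $a_j$ give different
outputs when $b_j=0$ and all other $b_i$ are $1$. So the $2^k$ nodes are
distinct.
\end{proof}

\subsection{Two Cycles}\label{sect:cycles}

Fix an integer $k\geq1$, let $n=64k$, and let $\Z_n$ denote the integers
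modulo $n$.

\begin{definition}[Halves and Exits]
A \emph{half} is a set $A\subseteq\Z_n$ with $|A|=n/2$. An \emph{exit} of $A$
is an element $i\in A$ such that $i+1\notin A$.
\end{definition}

\begin{lemma}\label{lemma:perm}
There is a permutation $\pi$ of $\Z_n$ such that, for every half $A$, at least
one of $A$ and $\pi(A)$ has more than $k$ exits.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the family of halves with at most $k$ exits. Such a half
consists of at most $k$ maximal cyclic intervals, and is determined by the set
of their first elements and the set of their last elements.
By~\eqref{eq:binom}, $|\mathcal S|\leq(64e)^{2k}<256^{2k}=2^{n/4}$. A uniformly
random permutation maps a given half onto a given half with probability
$1/\binom{n}{n/2}\leq2^{-n/2}$. So it maps some member of $\mathcal S$ onto
some member of $\mathcal S$ with probability at most
$|\mathcal S|^2\,2^{-n/2}<1$.
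\end{proof}

\begin{theorem}\label{th:main}
For every $k\geq1$ there is a read $3$ times monotone $2$-CNF $F$ with
$\size(F)=640k$ whose OBDD size is at least $2^k=2^{\size(F)/640}$.
\end{theorem}

\begin{proof}
Take $\pi$ from Lemma~\ref{lemma:perm}. Let $G$ be the graph on the $4n$
vertices $x_i,y_i,u_i,v_i$ ($i\in\Z_n$) that is the union of the two cycles
\begin{align*}
C&=(x_0,\,y_0,\,u_0,\;\;x_1,\,y_1,\,u_1,\;\;\dots,\;\;
     x_{n-1},\,y_{n-1},\,u_{n-1}),\\
C'&=(x_{\pi(0)},\,y_{\pi(0)},\,v_0,\;\;x_{\pi(1)},\,y_{\pi(1)},\,v_1,\;\;
     \dots,\;\;x_{\pi(n-1)},\,y_{\pi(n-1)},\,v_{n-1}).
\end{align*}
The cycles share exactly the $n$ edges $x_iy_i$. Thus $G$ has $5n$ edges, the
$x_i$ and $y_i$ have degree $3$, and the $u_i$ and $v_i$ have degree $2$. The
graph CNF $F$ of $G$ is therefore read $3$ times and has size $10n=640k$. Both
cycles are induced, because every edge outside $C$ contains some $v_i$ and
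every edge outside $C'$ contains some $u_i$.

Let $\sigma$ be any order of $\var(F)$, and let $P$ be a prefix containing
exactly $n/2$ of the $x_i$. Put $A=\{i\mid x_{\pi(i)}\in P\}$, so that
$\pi(A)=\{i\mid x_i\in P\}$. One of these two halves has more than $k$ exits.
Hence one of the two cycles, written as $(p_0,q_0,r_0,p_1,q_1,r_1,\dots)$, has
$k$ indices $i$ with
\[
p_i\in P\quad\text{and}\quad p_{i+1}\notin P.
\]
For each of them, choose an edge of the path $p_i\,q_i\,r_i\,p_{i+1}$ with
exactly one end in $P$. By the displayed condition, no two of these indices
are consecutive modulo $n$. So the $k$ paths are disjoint, and no edge of the
cycle joins two of them. Since the cycle is induced, the chosen edges form an
induced matching of $G$. By Lemma~\ref{lemma:matching}, every $\sigma$-OBDD
for $F$ has at least $2^k$ nodes.
\end{proof}

\section{Conclusion}\label{sect:conclusion}

The upper bound for variable convex CNFs needs only shortcuts in the obvious
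branching program, and the lower bound for read $3$ times monotone $2$-CNFs
needs only two induced cycles and one permutation. We have not revisited the
further results of~\cite{BS14} on treewidth and deletion distance.

The constant $640$ was chosen to keep the arithmetic short. Like
\cite[Theorem~7]{BS14}, Theorem~\ref{th:main} is an existence statement. Its
formulas are easy to sample: by the proof of Lemma~\ref{lemma:perm}, a random
permutation fails with probability at most $(e/4)^{4k}<4^{-k}$. We do not give
an explicit permutation, whereas the original argument yields explicit
formulas when it is supplied with explicit expanders.

\end{document}
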